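# Smoothing-Invariant Location Functionals: The Price of Robustness without Smoothing Bias

Claude

*Autonomous unpublished manuscript*

**Abstract**

Smoothing the response with a kernel leaves the Nadaraya-Watson estimator unchanged, but moves the usual robust regression estimators. We ask whether an affine equivariant location functional can be both robust and unaffected by smoothing. For an even probability kernel, a positive breakdown point is possible if and only if the Fourier transform of the kernel vanishes on no interval. A single functional with breakdown point 1/2 serves all these kernels. Its maximum bias under $\varepsilon$-contamination of the normal law has order $(\log(1/\varepsilon))^{-1/2}$, which is optimal among functionals with positive breakdown point that serve them all. For the Gaussian kernel alone, the optimal order is $\varepsilon^{1/4}$, $\varepsilon^{1/8}$ or $\varepsilon^{1/12}$, according as the required breakdown point lies in $(0,1/3]$, $(1/3,7/15]$ or $(7/15,1/2]$. We construct a functional attaining it, which is weakly continuous when the required breakdown point is below 1/2. For the Gaussian kernel we also find the optimal order of the sensitivity to outliers when a small smoothing bias is allowed.

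**Keywords** *robustness, smoothing bias, smoothed influence function, breakdown point, maximum bias, characteristic function, nonparametric regression.*

**JEL Classification** C13, C14

## 1 Introduction

Tamine (see [13]) estimates a regression function by applying a location functional to a conditional distribution that has been smoothed in the response as well as in the regressors. The mean gives the Nadaraya-Watson estimator. It does not depend on the smoothing of the response, but its smoothed influence function is unbounded. His M, L and R-estimators have bounded smoothed influence functions, but he notes that they acquire an additional bias from this smoothing. It is natural to ask whether robustness forces such a bias.

The bias of smoothed functionals is usually balanced against a gain in variance (see Kozek and Jersky [9]). The limits that other requirements place on robustness are well studied: see Bickel and Lehmann [1] for order and efficiency, He and Simpson [5] for local linearity, and Davies and Gather [2] for group equivariance. We know of no corresponding study for invariance under smoothing.

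The closest results concern Efron's two-groups model, in which one observes a law with a dominant atom, convolved with a normal law. Jin and Cai (see [7]) locate the atom through the characteristic function. Kotekal and Gao (see [8]) obtain the optimal rate, with a lower bound based on characteristic functions that agree near the origin. Wang, Chai and Gao (see [14]) study adaptive confidence intervals when the variance is unknown. By moment matching, they prove lower bounds $n^{-1/8}$, $n^{-1/16}$ and $n^{-1/24}$ on the length, with transitions at contamination levels 1/3 and 7/15. They give an upper bound in the first range, using positivity of trigonometric moments.

The two thresholds are thus due to [14], and our lower bounds adapt the matching ideas of [8] and [14]. We also use the familiar fact that symmetric noise preserves the phase of a characteristic function (see Delaigle and Hall [3]). The main new difficulty is that we have no mixture model. One functional must be equivariant, invariant and robust on all laws, and if possible continuous. We characterize the kernels for which a robust invariant functional exists, and for the Gaussian kernel we construct one of optimal order in each of the three ranges.

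Section 2 gives the framework. Section 3 treats general kernels and section 4 the Gaussian kernel. Section 5 allows a small smoothing bias. All proofs are in the appendix.

## 2 Functional framework

### 2.1 Smoothing the response

A *kernel* is an even probability density $K$ on $\mathbb R$, and $K_h=h^{-1}K(\cdot/h)$. We identify a density with its measure. We write $\gamma_h=N(0,h^2)$ and $\Phi=\gamma_1$. The reflection of $F$ is $\check F$, and its Fourier transform is $\varphi_F(t)=\int e^{ity}dF(y)$.

**Definition 1** *A location functional is a real map $T$, defined on all probability laws on $\mathbb R$, such that $T(\mathrm{law}(cY+b))=cT(\mathrm{law}(Y))+b$ for all $c\ne0$ and $b$. It is $K$-invariant if*
$$T(F*K_h)=T(F)\qquad\text{for all }F\text{ and all }h>0 .$$

We do not require stochastic monotonicity. Let $F^n_x$ be the empirical law of the responses with nonnegative Nadaraya-Watson weights at $x$. The smoothed estimators of [13] have the form $T(F^n_x*K_h)$. For a $K$-invariant functional they do not depend on the response bandwidth $h$.

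### 2.2 Robustness criteria

**Definition 2** *Let $0<\beta\le1/2$. The functional $T$ has breakdown point at least $\beta$ if $\sup_H|T((1-\varepsilon)F+\varepsilon H)|<\infty$ for every law $F$ and every $\varepsilon<\beta$. Its maximum bias at the normal law is*
$$b_T(\varepsilon)=\sup_H|T((1-\varepsilon)\Phi+\varepsilon H)|.$$

- The function $b_T$ is nondecreasing. For the median it has order $\varepsilon$ (see Huber [6]).
- A breakdown point of at least $\beta$ implies the exact fit property
$$G(\{\theta\})>1-\beta\ \Longrightarrow\ T(G)=\theta.\tag{1}$$
Indeed, for $\theta=0$ all dilates of $G$ lie in one contamination neighborhood of $\delta_0$, so that $cT(G)$ is bounded in $c$.

### 2.3 A selection rule

Both constructions below attach an interval $[\mu(t)-w(t),\mu(t)+w(t)]$ to each frequency $t\in(0,\tau)$. As in Lepskii's method (see [10]), conflicts are resolved by an order of priority, here in favor of low frequencies:
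$$I(t)=\inf_{0<s\le t}(\mu+w)(s),\qquad g(t)=\min\{(\mu-w)(t),I(t)\},\qquad \mathrm{Sel}(\mu,w,\tau)=\sup_{0<t<\tau}g(t).$$

## 3 Kernels that allow robustness without smoothing bias

Let $\mathcal K$ be the set of kernels whose Fourier transform vanishes on no interval of positive length. It contains the Gaussian kernel and all compactly supported kernels. It does not contain the Fejér kernel $J$, whose transform is $(1-|t|)^+$.

Given $F$, let $t^*$ be the supremum of those $t$ for which $\{\varphi_F\neq0\}$ is dense in $[0,t]$ and $\varphi_F/\overline{\varphi_F}$ extends continuously to $[0,t]$. On $[0,t^*)$, write this extension as $e^{2i\vartheta}$, with $\vartheta$ continuous and $\vartheta(0)=0$. Put
$$M_0(F)=\mathrm{Sel}\Big(\frac{\vartheta(t)}t,\frac{\pi}{2t},t^*\Big),\qquad T_0(F)=\frac{M_0(F)-M_0(\check F)}2 .$$

**Theorem 1**

*(i) If $K\notin\mathcal K$, no $K$-invariant location functional has a positive breakdown point.*

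*(ii) $T_0$ is a location functional with breakdown point $1/2$. It is $K$-invariant for every $K\in\mathcal K$, and $b_{T_0}(\varepsilon)\le\pi(\log(1/\varepsilon))^{-1/2}$ for $\varepsilon\le1/4$.*

*(iii) Suppose that a location functional $T$ has a positive breakdown point and is $K$-invariant for every $K\in\mathcal K$. Then $b_T(\varepsilon)\ge c(\log(1/\varepsilon))^{-1/2}$ for some $c>0$ and all small $\varepsilon$, and $T$ is not weakly continuous.*

Thus robustness does not force a smoothing bias for the usual probability kernels, but serving all kernels at once is costly.

## 4 The Gaussian kernel

### 4.1 Optimal maximum bias

For $0<\beta\le1/2$, let
$$k=k(\beta)=\begin{cases}4&\text{if }0<\beta\le1/3,\\ 8&\text{if }1/3<\beta\le7/15,\\ 12&\text{if }7/15<\beta\le1/2.\end{cases}$$

**Theorem 2** *There are positive constants $c_\beta$, $C_\beta$ and $\varepsilon_\beta$, depending only on $\beta$, with the following properties.*

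*(i) Let $K$ be any kernel with finite variance. Every $K$-invariant location functional with breakdown point at least $\beta$ satisfies*
$$b_T(\varepsilon)\ge c_\beta\,\varepsilon^{1/k}\qquad(0<\varepsilon\le\varepsilon_\beta).$$

*(ii) There is a $\Phi$-invariant location functional $T_\beta$ with breakdown point at least $\beta$ such that*
$$b_{T_\beta}(\varepsilon)\le C_\beta\,\varepsilon^{1/k}\qquad(0<\varepsilon\le\beta/2).$$

*(iii) If $\beta<1/2$, this functional is weakly continuous at every law.*

- No kernel with finite variance allows a better order than the Gaussian kernel. None allows a maximum bias of order $\varepsilon$.
- Weak continuity is the condition underlying qualitative robustness (see Hampel [4]). It is impossible for $\beta=1/2$, as (1) shows near $(\delta_0+\delta_1)/2$.
- Let $\beta<1/2$, and suppose that $F^n_x$ converges weakly in probability to the conditional law $F_x$. Then $T_\beta(F_x^n*\gamma_h)$ converges in probability to $T_\beta(F_x)$, whatever the response bandwidths are. The limit is the center of $F_x$ when this law is symmetric. It is always unchanged by independent centered normal errors in the response.
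- Read the smoothed influence function of [13] as a directional derivative. For $h\ge1$ and $\varepsilon<\beta$, invariance and (1) give
$$T_\beta\big((1-\varepsilon)\Phi+\varepsilon N(y,h^2)\big)=T_\beta\big((1-\varepsilon)\delta_0+\varepsilon N(y,h^2-1)\big)=0 .$$
At these bandwidths the smoothed influence function at $\Phi$ vanishes identically, although $b_{T_\beta}(\varepsilon)/\varepsilon\to\infty$.

### 4.2 Construction of the functional

Let $t_0\in(0,\infty]$ be the first positive zero of $\varphi_F$. Let $\ell$ be the continuous logarithm of $\varphi_F$ on $(-t_0,t_0)$ with $\ell(0)=0$. For $0<t<t_0$, put
$$a(t)=\operatorname{Im}\ell(t),\qquad v(t)=-2\operatorname{Re}\ell(t)\ge0,$$
$$R_t(\omega)=\ell(\omega t)-i\omega a(t)+\tfrac12\omega^2v(t),\qquad D(t)=\max_{|\omega|\le1}|R_t(\omega)|.$$
The residual $R_t$ measures the departure from normality at frequencies up to $t$.

Let $Q$ be the Taylor polynomial of degree 11 of $\arcsin$, and let $u(y)=132\,Q(\sin(y/132))$. The coefficients of $Q$ are nonnegative, so this odd trigonometric polynomial satisfies
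$$|u(y)|\le|y|,\qquad |u(y)-y|\le C|y|^{13}.\tag{2}$$
Its frequencies lie in $[-1/12,1/12]$. For $j\le12$ we therefore have finite expansions $u(y)^j=\sum_{|\omega|\le1}c_{j\omega}e^{i\omega y}$. Define the real functions
$$\kappa(t)=\sum_\omega c_{k\omega}R_t(\omega),\qquad e(t)=\big(\kappa(t)^++D(t)^{13/12}\big)^{1/k},$$
$$\mu(t)=\frac{a(t)}t,\qquad w(t)=A\,\frac{e(t)}t,$$
where $A=A_0+1$ and $A_0$ is the absolute constant of lemma 3. The quantity $\kappa(t)/t^k$ plays the role of a $k$th cumulant. Taking its positive part, and raising $D$ to a power above one, is what will give weak continuity.

Let $\tau_z=\sup\{t<t_0: D<z\text{ on }(0,t]\}$ and $\Lambda(p)=\pi-2\log(p-\frac12)$. For $\beta<1/2$, put
$$M(F)=\int_{\Lambda(1-\beta)}^{\Lambda(1-\beta)+1}\mathrm{Sel}(\mu,w,\tau_z)\,dz ,$$
where the integrand is nondecreasing in $z$. For $\beta=1/2$, put $M(F)=\mathrm{Sel}(\mu,w,t_0)$. In both cases,
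$$T_\beta(F)=\frac{M(F)-M(\check F)}2 .$$

## 5 Allowing a small smoothing bias

Let $s(F)$ be the length of the shortest closed interval of $F$-mass at least 1/2. We say that $T$ has *smoothing bias at most $\eta$* if
$$|T(F*\gamma_h)-T(F)|\le\eta\,s(F*\gamma_h)\qquad\text{for all }F\text{ and }h>0 .$$
For a given $\beta$, we measure the sensitivity of $T$ by $\Gamma(T)=\sup_{0<\varepsilon\le\beta/2}b_T(\varepsilon)/\varepsilon$.

**Theorem 3** *Fix $0<\beta\le1/2$. Consider the location functionals with breakdown point at least $\beta$ and smoothing bias at most $\eta$. As $\eta\to0$, the infimum of $\Gamma(T)$ over these functionals has exact order $\eta^{1-k}$, that is $\eta^{-3}$, $\eta^{-7}$ or $\eta^{-11}$. This order is attained by a functional that coincides with the median on a contamination neighborhood of $\Phi$ of radius of order $\eta^k$.*

- The optimal functional has the same bounded influence function at $\Phi$ as the median. The cost of a small smoothing bias is therefore invisible to the influence function.

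## 6 Conclusion

A robust location functional can ignore the smoothing of the response exactly when the transform of the kernel vanishes on no interval. For kernels with finite variance, the price is a maximum bias that is not of order $\varepsilon$. We have found its optimal order for the Gaussian kernel, and for all kernels of $\mathcal K$ taken together. For a single non-Gaussian kernel of $\mathcal K$ with finite variance, our results only place it between $\varepsilon^{1/k}$ and $(\log(1/\varepsilon))^{-1/2}$. We have not optimized the constants or studied finite sample performance.

## A Proofs

### A.1 Preliminary

Suppose that $t_1<\tau$. Then
$$|\mu|\le w+B\ \text{ on }(0,t_1]\quad\text{and}\quad w(t_1)\le B\quad\Longrightarrow\quad|\mathrm{Sel}(\mu,w,\tau)|\le3B.\tag{3}$$
Indeed, $I(t_1)\ge-B$ and $(\mu-w)(t_1)\ge-3B$, so $g(t_1)\ge-3B$. For $t\le t_1$ we have $g(t)\le B$, and for $t>t_1$ we have $g(t)\le(\mu+w)(t_1)\le3B$.

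In both constructions, replacing $Y$ by $cY+b$ with $c>0$ changes $\mu(t)$, $w(t)$ and $\tau$ into $c\mu(ct)+b$, $cw(ct)$ and $\tau/c$. Hence $M_0$ and $M$, which are shown below to be finite, are equivariant under increasing affine maps. It follows that $T_0$ and $T_\beta$ are location functionals. It suffices to prove their other properties for $M_0$ and $M$.

Finally, if $F([-r,r])\ge p>1/2$ and $c_p$ is small enough, then
$$\operatorname{Re}\varphi_F(t)\ge p\cos(rt)-(1-p)\ge p-\tfrac12\qquad(|t|\le c_p/r).\tag{4}$$

### A.2 Proof of theorem 1

*Point (ii).* Convolution with $K_h$, for $K\in\mathcal K$, multiplies $\varphi_F$ by a real function that is nonzero on a dense open set. This changes neither $t^*$ nor $\vartheta$, which proves invariance.

If $\operatorname{Re}\varphi_F>0$ on $[0,t_1]$, then $t_1<t^*$ and $|\vartheta|<\pi/2$ on $[0,t_1]$. The intervals attached to $t\le t_1$ then contain 0, and the one attached to $t_1$ lies in $[-\pi/t_1,\pi/t_1]$. The argument for (3) gives $|M_0(F)|\le\pi/t_1$.

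For $\varepsilon<1/2$, all the laws $(1-\varepsilon)F+\varepsilon H$ give mass at least some $p>1/2$ to one interval $[-r,r]$. So (4) gives the breakdown point. For $F=\Phi$ and $\varepsilon\le1/4$ we may take $t_1^2=\log(1/\varepsilon)$, since $(1-\varepsilon)\sqrt\varepsilon>\varepsilon$.

*An auxiliary law.* Let $T$ have breakdown point at least $\beta\in(0,1/2]$. Choose a real even Schwartz function $V$ whose Fourier transform equals 1 on $[-1,1]$. Put $V_L=L^{-1}V(\cdot/L)$ and $\xi=(\delta_{-1}-\delta_1)*V_L$. The function $\xi$ is odd, and its $L^1$ norm tends to zero as $L\to\infty$. Fix $L$ so large that the probability law
$$G=p(\delta_1+\xi^+),\qquad p=(1+\|\xi^+\|_1)^{-1},$$
has $p>1-\beta$. Then $T(G)=1$ by (1), and
$$G-\check G=p(\delta_1-\delta_{-1})*(\delta_0-V_L).\tag{5}$$
In particular $\varphi_G$ is real on $[-1/L,1/L]$.

*Point (i).* If $Y\sim G*J_r$, then $(Y-1)/r$ has a law of the form $pJ+(1-p)H$. Hence $T(G*J_r)=1+O(r)$, and we fix $r$ so small that this is nonzero.

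The transform of $G*J_r$ is real outside $\{1/L\le|t|\le1/r\}$. If $\varphi_K$ vanishes on an interval, finitely many dilates of this interval and their reflections cover that set. So $G*J_r*K_{h_1}*\dots*K_{h_m}$ is symmetric for suitable $h_1,\dots,h_m$, and $T$ vanishes at it. Thus $T$ is not $K$-invariant.

*Point (iii).* The kernels $(1-\eta)J+\eta\Phi$ belong to $\mathcal K$ and tend to $J$ as $\eta\downarrow0$. A weakly continuous $T$ would be $J$-invariant, contrary to (i).

Since $p>1/2$, a Neumann series gives a finite signed measure $G^{-1}$ with $G*G^{-1}=\delta_0$. Let $\nu=(G^{-1}+\check G^{-1})/2$, which is symmetric and has mass one. For $h\ge1$, put
$$\Delta=G*\nu*\gamma_h-\gamma_h=\tfrac12(G-\check G)*\check G^{-1}*\gamma_h .$$
The transform of $f=\gamma_h-V_L*\gamma_h$ vanishes on $[-1/L,1/L]$, and both it and its derivative have $L^2$ norm at most $Ce^{-ch^2}$. Since $\|f\|_1\le C(\|\varphi_f\|_2+\|\varphi_f'\|_2)$, identity (5) gives $\|\Delta\|_1\le Ce^{-ch^2}$.

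Let $\sigma$ be the sum of $p^{-1}|\Delta|*\delta_{-1}$ and its reflection, so that $G*\sigma\ge|\Delta|$. Put
$$\psi=\nu*\gamma_h+\sigma+\eta\gamma_h .$$
The zero sets of $\varphi_\psi$ for different $\eta$ are disjoint, so only countably many of them contain an interval. Choose $\eta\in(0,e^{-ch^2})$ outside this countable set.

We have $G*\psi\ge\gamma_h$ and $\psi(\mathbb R)\le1+Ce^{-ch^2}$. Hence $F=G*\psi/\psi(\mathbb R)$ is a probability law, and it is a contamination of $\gamma_h$ at level at most $Ce^{-ch^2}$.

Since $\psi$ is symmetric and $\varphi_G$ has no zero, both $K'=G*\check G*\Phi$ and $K''=F*\check G*\Phi$ belong to $\mathcal K$. As $F*K'=G*K''$, we obtain $T(F)=T(G)=1$. Rescaling gives $b_T(Ce^{-ch^2})\ge1/h$ for all large $h$. ∎

### A.3 Three lemmas

Let $q_j$ be the orthonormal Hermite polynomials for $\Phi$, and put $S_n=\sum_{j=0}^nq_j^2$. The use of $1/S_n$ to bound the mass of an atom is classical (see Lindsay and Basak [11]). Direct expansion gives
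$$S_2(x)=\frac32+\frac{x^4}2,\qquad S_4(x)=\frac{15}8+\frac{x^4\big((x^2-4)^2+14\big)}{24},$$
$$S_6(x)=\frac{35}{16}+\frac{x^4\big((x^4-12x^2+35)^2+11x^4+350\big)}{720}.$$
Put $\lambda_4=2/3$, $\lambda_8=8/15$ and $\lambda_{12}=16/35$. Then
$$S_{k/2}(x)\ge1/\lambda_k+x^4/3\qquad(k=4,8,12).\tag{6}$$
In this subsection, constants without the subscript $p$ are absolute.

**Lemma 1** *Let $Z$ be normal, possibly degenerate, with mean $m$ and $EZ^2=1$. For $k\in\{4,8,12\}$ there is a real polynomial $P$ of degree at most $k/2$, with coefficients bounded by $C$, such that $P(0)=1$ and $EP(Z)^2\le\lambda_k-cm^4$.*

*Proof.* Suppose first that $Z$ has standard deviation $s>0$, and put $x=-m/s$. Take
$$P(y)=S_{k/2}(x)^{-1}\sum_{j\le k/2}q_j(x)\,q_j\Big(\frac{y-m}s\Big).$$
Then $P(0)=1$ and $EP(Z)^2=1/S_{k/2}(x)$. The inequality follows from (6), since $|m|\le\min(1,|x|)$.

After multiplication by $s^k$, the numerator and denominator of $P$ are polynomials in $(m,s,y)$. The denominator is positive on the compact half circle $m^2+s^2=1$, $s\ge0$, because it equals $1/(k/2)!$ at $s=0$. So the coefficients of $P$ extend continuously to this half circle. This bounds them and covers the case $s=0$. ∎

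For a law $F$ and $0<t<t_0$, we use the notation of section 4.2 and write
$$U=u(tY)\ \text{ with }Y\sim F,\qquad Z\sim N(a(t),v(t)),\qquad \rho(t)=(EZ^2)^{1/2}.$$
We omit the argument $t$ when it is clear.

**Lemma 2** *If $D\le1$ and $\rho\le1$, then for $1\le j\le12$,*
$$EU^j-EZ^j=\sum_\omega c_{j\omega}R_t(\omega)+O(D\rho+D^2+\rho^{13}).$$

*Proof.* Since $|Ee^{i\omega Z}-1|\le\rho$ for $|\omega|\le1$, we have
$$\varphi_F(\omega t)=Ee^{i\omega Z}\,e^{R_t(\omega)}=Ee^{i\omega Z}+R_t(\omega)+O(D\rho+D^2).$$
Multiply by $c_{j\omega}$ and sum over $\omega$. By (2), $|Eu(Z)^j-EZ^j|\le CE|Z|^{j+12}\le C\rho^{13}$. ∎

The essential point of the next lemma is that $A_0$ does not depend on $p$.

**Lemma 3** *There is an absolute constant $A_0$ with the following property. Let $k\in\{4,8,12\}$ and $\max(\lambda_k,1/2)<p<1$. There are $c_p,C_p>0$ such that, if $r>0$, $F([-r,r])\ge p$ and $0<t\le c_p/r$, then $t<t_0$, $D(t)\le\Lambda(p)$ and*
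$$|a(t)|\le A_0e(t)+C_p\,rt,\qquad \rho(t)\le C_p\big(e(t)+rt\big).\tag{7}$$

*Proof.* By (4), we have $|\operatorname{Im}\ell|<\pi/2$ and $|\operatorname{Re}\ell|\le-\log(p-\frac12)$ on $[-t,t]$. Thus $t<t_0$, $D\le\Lambda(p)$ and $\rho\le C_p$. Put $x=rt$, and take $c_p\le1$.

*Step 1.* Suppose that $D\le1$ and $0<\rho\le1$. Let $P$ be the polynomial of lemma 1 for $Z/\rho$. We have $P(y)^2\ge(1-C|y|)^+$, and $|U|\le x$ with probability at least $p$. Therefore
$$EP(U/\rho)^2\ge p-Cx/\rho .$$
Young's inequality gives $D\rho\le D^{13/12}+\rho^{13}$. So, by lemma 2,
$$\frac{|EU^j-EZ^j|}{\rho^j}\le C\,\frac{D\rho+\rho^{13}}{\rho^k}\le C\,\frac{e^k+\rho^{13}}{\rho^k}\quad(j<k),\qquad \frac{EU^k-EZ^k}{\rho^k}\le C\,\frac{e^k+\rho^{13}}{\rho^k}.$$
The last bound is one-sided. This is enough, because the coefficient of $y^k$ in $P^2$ is nonnegative. We obtain
$$p-\lambda_k+c\Big(\frac a\rho\Big)^4\le C\Big(\frac x\rho+\frac{e^k+\rho^{13}}{\rho^k}\Big).\tag{8}$$
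This holds for each of the three values of $k$, with the corresponding $e$.

*Step 2.* Apply (8) with $k=12$. Then $p-\lambda_{12}\ge3/70$ and $e^{12}\le CD$, so
$$3/70\le C\big(x/\rho+D/\rho^{12}+\rho\big).$$
Hence there are absolute constants $\rho_0\in(0,1]$ and $C_1$ such that
$$D\le1,\ \rho\le\rho_0\quad\Longrightarrow\quad\rho\le C_1(x+D^{1/12}).\tag{9}$$
Fix $D_0\in(0,1/2]$ with $C_1(2D_0)^{1/12}<\rho_0/2$, and decrease $c_p$ so that $C_1c_p<\rho_0/2$.

Suppose that $D(t)\le D_0$. The identity
$$R_{\theta t}(\omega)=R_t(\theta\omega)-i\omega\operatorname{Im}R_t(\theta)-\omega^2\operatorname{Re}R_t(\theta)\qquad(0<\theta\le1)$$
shows that $D\le2D_0$ on $(0,t]$. By (9), $\rho$ never equals $\rho_0$ on this interval. As $\rho$ is continuous and $\rho(0+)=0$, we have $\rho(t)<\rho_0$. So (9) applies at $t$. Returning to the given $k$, we find
$$\rho^{13}\le C(x^{13}+D^{13/12})\le C(x^k+e^k).\tag{10}$$

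*Step 3.* If $D(t)>D_0$, then $e(t)$ exceeds a positive absolute constant, and (7) follows from $|a|<\pi/2$ and $\rho\le C_p$. The case $\rho=0$ is trivial. In the remaining case, (8), (10) and $|a|\le\rho$ give
$$p-\lambda_k+c\Big|\frac a\rho\Big|^k\le C\Big(\frac x\rho+\frac{x^k}{\rho^k}\Big)+C\,\frac{e^k}{\rho^k}.$$
If the first term on the right exceeds $(p-\lambda_k)/2$, then $|a|\le\rho\le C_px$. Otherwise $\frac12(p-\lambda_k)\rho^k+c|a|^k\le Ce^k$. Both cases give (7). ∎

### A.4 Proof of theorem 2, point (i)

Let $n=k/2-1\in\{1,3,5\}$. Since $q_j(0)=0$ for odd $j$, the value of $1/S_n(0)$ is $1$, $2/3$ or $8/15$ respectively. In each case it exceeds $1-\beta$. Choose $\theta>0$ and $p$ with $1-\beta<p<1/S_n(\theta)$.

For $\deg P\le n$, the Cauchy-Schwarz inequality gives $P(\theta)^2\le S_n(\theta)\int P^2d\Phi$. So the linear form $P\mapsto\int P\,d\Phi-pP(\theta)$ is positive on squares of nonzero polynomials of degree at most $n$. By Gauss quadrature, such a form is represented on polynomials of degree at most $2n+1$ by a finitely supported positive measure. Adding $p\delta_\theta$, we get a finitely supported law $G$ with $G(\{\theta\})\ge p$ and with the same moments as $\Phi$ up to order $k-1$.

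Let $h\ge1$, and expand $\gamma_h(y-x)$ in $x$ to order $k-1$. We have $|\gamma_1^{(k)}(z)|\le Ce^{-z^2/4}$, and $(y-x')^2\ge y^2/2-x^2$ for $|x'|\le|x|$. Taylor's formula therefore gives
$$|(\Phi*\gamma_h-G*\gamma_h)(y)|\le Ch^{-k-1}e^{-y^2/(8h^2)}\int|x|^ke^{x^2/4}d(G+\Phi)(x)\le C_2h^{-k}\gamma_{2h}(y).\tag{11}$$

Let $B_m$ be the convolution of $m$ copies of $K$, rescaled to have variance $h^2/2$. By Prokhorov's theorem (see [12]), standardized convolution powers of a density with finite variance converge in $L^1$ to the normal density. So $B_m'=\min(B_m,\gamma_{h/\sqrt2})$ is uniformly bounded and converges in $L^1$ to $\gamma_{h/\sqrt2}$. Hence $B'_m*B'_m\to\gamma_h$ uniformly.

Given $\zeta>0$, the density $B=B_m*B_m$ thus satisfies $B\ge\gamma_h-\zeta$ for large $m$. The ratio $(\Phi*\gamma_h)/\gamma_{2h}$ tends to zero at infinity. For small enough $\zeta$, (11) therefore gives
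$$\Phi*\gamma_h-G*B\le\min\{\Phi*\gamma_h,\ C_2h^{-k}\gamma_{2h}+\zeta\}\le2C_2h^{-k}\gamma_{2h}.$$
As $B$ is symmetric with variance $h^2$, Jensen's inequality yields
$$\gamma_{2h}*B(y)=\gamma_{2h}(y)\int\cosh\Big(\frac{xy}{4h^2}\Big)e^{-x^2/(8h^2)}B(x)\,dx\ge e^{-1/8}\gamma_{2h}(y).$$
Put $\varepsilon_h=3C_2h^{-k}$ and $G_h=(G+\varepsilon_h\gamma_{2h})/(1+\varepsilon_h)$. The last two displays show that
$$G_h*B\ge(1-\varepsilon_h)\,N(0,1+h^2).\tag{12}$$

For large $h$ we have $G_h(\{\theta\})>1-\beta$. Invariance and (1) then give $T(G_h*B)=T(G_h)=\theta$. Thus $b_T(\varepsilon_h)\ge\theta/\sqrt{1+h^2}$, with constants depending only on $\beta$. ∎

### A.5 Proof of theorem 2, point (ii)

*Invariance.* Convolution with $\gamma_h$ subtracts $h^2t^2/2$ from $\ell(t)$. It changes none of $t_0$, $a$ and $R_t$, so it does not change $M$.

*Breakdown point.* Note that $1-\beta\ge\max(\lambda_k,1/2)$. Suppose that $F([-r,r])\ge p$ with $1-\beta<p<1$, and put $t_1=c_p/r$. By lemma 3, $D\le\Lambda(p)$ on $(0,t_1]$. So $t_1$ is below every cutoff $\tau$ used in $M$, and $w(t_1)\le C_pr$. Also $|\mu|\le w+C_pr$ on $(0,t_1]$. By (3),
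$$|\mathrm{Sel}(\mu,w,\tau)|\le C_pr\tag{13}$$
for all these cutoffs. Hence $M$ is finite at every law and has breakdown point at least $\beta$.

*Maximum bias.* Let $F=(1-\varepsilon)\Phi+\varepsilon H$ with $\varepsilon$ small. Apply lemma 3 with $p=3/4$ and $r=2$, and put $t_1=c_p/2$. On $[-t_1,t_1]$ we have $\ell(t)=-t^2/2+O(\varepsilon)$, so $D\le C\varepsilon$ on $(0,t_1]$. Thus $t_1$ is below every cutoff, and $w(t_1)\le C\varepsilon^{1/k}$.

For $t\le t_1$ we have
$$\int\sin^2(ty)\,dF(y)\le2\big(1-\operatorname{Re}\varphi_F(t)\big)=2E(1-\cos Z)\le\rho^2 .$$
By (4) and the Cauchy-Schwarz inequality,
$$\frac{|a|}{2\pi}\le|\operatorname{Im}\varphi_F(t)|=\varepsilon\Big|\int\sin(ty)\,dH(y)\Big|\le\sqrt\varepsilon\,\rho .$$
Together with (7), this gives $|a|\le C\sqrt\varepsilon\,(e+t)$. For small $\varepsilon$ it follows that $|\mu|\le w+C\sqrt\varepsilon$ on $(0,t_1]$. Now (3) yields $|M(F)|\le C\varepsilon^{1/k}$. The bound extends to all $\varepsilon\le\beta/2$, since $b_{T_\beta}(\beta/2)<\infty$. ∎

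### A.6 Proof of theorem 2, point (iii)

Let $F_n\to F$ weakly. The subscript $n$ marks quantities computed from $F_n$. We have $\ell_n\to\ell$ locally uniformly on $(-t_0,t_0)$. Hence $D_n\to D$ uniformly on $(0,t]$ for each $t<t_0$, and $\mu_n\to\mu$, $w_n\to w$ locally uniformly on $(0,t_0)$. The main difficulty is at frequency zero.

*Step 1: low frequencies.* Let $\mathcal N$ be the set of laws $F$ with finite $k$th moment whose moments of order below $k$ are those of a normal law $N_F$, possibly degenerate. For $F\in\mathcal N$ with mean $m_F$, put
$$W_F=\Big(\Big[\int y^kd(F-N_F)\Big]^+\Big)^{1/k},\qquad m_\pm=m_F\pm AW_F .$$
For $F\notin\mathcal N$, put $m_\pm=\pm\infty$. We claim that, whenever $t_n\to0$,
$$\liminf(\mu_n+w_n)(t_n)\ge m_+,\qquad\limsup(\mu_n-w_n)(t_n)\le m_-,\tag{14}$$
and that
$$(\mu\pm w)(t)\to m_\pm\qquad(t\to0).\tag{15}$$

By tightness, lemma 3 applies to all $F_n$ with $p=3/4$ and a common $r$. Put $W_n=e_n(t_n)/t_n$, so that $|\mu_n(t_n)|\le A_0W_n+C$. Along a subsequence with $W_n\to\infty$, we have $(\mu_n\pm w_n)(t_n)\to\pm\infty$, because $A>A_0$.

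Consider instead a subsequence with $W_n\to W<\infty$. By (7), $\rho_n(t_n)=O(t_n)$. Since $k\le12$,
$$D_n(t_n)=O\big(t_n^{12k/13}\big)=o\big(t_n^{k-1}\big).$$
The remainder in lemma 2 is therefore $o(t_n^k)$. Along a further subsequence, the mean and variance of $Z_n/t_n$ converge to those of a normal law $N$. Lemma 2 gives
$$E(U_n/t_n)^j\to\int y^jdN\quad(j<k),\qquad\limsup E(U_n/t_n)^k\le\int y^kdN+W^k .$$
By (2), $U_n/t_n$ converges in law to $F$. Uniform integrability and Fatou's lemma show that $F\in\mathcal N$, $N_F=N$ and $W_F\le W$. Moreover $\mu_n(t_n)\to m_F$. This proves (14).

For $F\notin\mathcal N$, (15) follows by taking $F_n=F$. For $F\in\mathcal N$, the function $\ell$ differs from $\log\varphi_{N_F}$ by $O(t^k)$. So $D(t)=O(t^k)$, and the mean and variance of $Z/t$ converge to those of $N_F$. By (2) and dominated convergence, $E(U/t)^k\to\int y^kdF$. Lemma 2 now gives $\kappa(t)/t^k\to\int y^kd(F-N_F)$. As $D(t)^{13/12}=o(t^k)$, we get $e(t)/t\to W_F$, which proves (15).

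*Step 2: fixed frequencies.* By (15), we have $I\le m_+$ and $g(0+)=m_-$. Let $t_n\to t\in(0,t_0)$. Pointwise convergence and continuity give $\limsup I_n(t_n)\le I(t)$.

For the reverse inequality, take near minimizers $s_n\le t_n$ of $\mu_n+w_n$, and pass to a convergent subsequence. If the limit is positive, use locally uniform convergence. If it is zero, use (14) and $m_+\ge I(t)$. Thus $I_n(t_n)\to I(t)$ and $g_n(t_n)\to g(t)$.

*Step 3: the cutoffs.* The function $D$ is continuous and $D(0+)=0$. If $t_0<\infty$, then $\operatorname{Re}R_t(1/2)\to\infty$ as $t\uparrow t_0$. Consequently, whenever $\tau_z$ is finite, we have $\tau_z<t_0$ and $D(\tau_z)=z$.

Convergence of $D_n$ now gives
$$\tau_z\le\liminf\tau_z(F_n)\le\limsup\tau_z(F_n)\le\tau_{z'}\qquad(z'>z).$$
Since $z\mapsto\tau_z$ is monotone, $\tau_z(F_n)\to\tau_z$ in $(0,\infty]$ for all but countably many $z$.

*Step 4: conclusion.* Fix such a $z$, and let $\mathrm{Sel}_n$ and $\mathrm{Sel}$ be the selections for $F_n$ and $F$. Step 2 gives $\liminf\mathrm{Sel}_n\ge\mathrm{Sel}$.

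For the reverse inequality, choose $t_n<\tau_z(F_n)$ with $g_n(t_n)\ge\mathrm{Sel}_n-1/n$. It suffices to consider subsequences along which $t_n\to t\in[0,\tau_z]$.

- If $t=0$, then (14) gives $\limsup g_n(t_n)\le m_-=g(0+)\le\mathrm{Sel}$.
- If $0<t<\infty$, then $t<t_0$ and $g_n(t_n)\to g(t)\le\mathrm{Sel}$, by continuity of $g$.
- If $t=\infty$, then $D<z$ everywhere, so $w(s)\to0$ as $s\to\infty$. For every fixed $s$,
$$\limsup g_n(t_n)\le\lim I_n(s)=I(s)\le g(s)+2w(s)\le\mathrm{Sel}+2w(s).$$

Hence $\mathrm{Sel}_n\to\mathrm{Sel}$ for almost every $z$. By tightness and (13), these selections are uniformly bounded on the range of integration. Dominated convergence gives $M(F_n)\to M(F)$. ∎

### A.7 Proof of theorem 3

We use two properties of $s$. First, $s(F)\le s(F*\gamma_h)$, because the $(F*\gamma_h)$-mass of an interval is an average of the $F$-masses of its translates. Second, $1/2\le s(F)\le2$ for $F=(1-\varepsilon)\Phi+\varepsilon H$ with $\varepsilon\le1/4$.

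*Lower bound.* Use the law $G_h$ of section A.4 with the Gaussian kernel, so that $B=\gamma_h$. By (1), $T(G_h)=\theta$ for large $h$. By (12) and the bound on the smoothing bias,
$$b_T(\varepsilon_h)\ge\frac{\theta}{\sqrt{1+h^2}}-2\eta .$$
For small $\eta$, choose $h$ with $\sqrt{1+h^2}=\theta/(3\eta)$. Then $b_T(\varepsilon_h)\ge\eta$ and $\varepsilon_h\le C\eta^k\le\beta/2$. Thus $\Gamma(T)\ge c\eta^{1-k}$.

*Upper bound.* Define the median as the midpoint of the interval of medians. Let $T(F)$ be the point nearest to the median in the interval
$$\big[T_\beta(F)-\tfrac12\eta s(F),\ T_\beta(F)+\tfrac12\eta s(F)\big].$$
This is a location functional. It lies between $T_\beta(F)$ and the median, so its breakdown point is at least $\beta$. By invariance of $T_\beta$,
$$|T(F*\gamma_h)-T(F)|\le\tfrac12\eta\big(s(F*\gamma_h)+s(F)\big)\le\eta\,s(F*\gamma_h).$$

Let $F=(1-\varepsilon)\Phi+\varepsilon H$ with $\varepsilon\le\beta/2$. The median of $F$ is $O(\varepsilon)$, and it differs from $T_\beta(F)$ by at most $C\varepsilon^{1/k}$. If $\varepsilon\le c\eta^k$ with $c$ small, then $T(F)$ is the median. Otherwise $|T(F)|\le C\varepsilon^{1/k}\le C\eta^{1-k}\varepsilon$. Hence $\Gamma(T)\le C\eta^{1-k}$ for $\eta\le1$. ∎
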